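# SCALE INVARIANT PRIOR LAWS UNDER A RANDOM CHANGE OF SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammad-Djafari and Idier obtained scale invariant Bayesian estimators from prior laws whose log-density is a finite combination of the functions $x^\alpha\ln^k x$. Multiplication by a known constant preserves this class. We ask what happens when the constant is uncertain and itself receives a law of the class. We prove that a product of two or more independent variables of the class stays in the class in exactly two cases: the factors are all lognormal, or they are generalized gamma variables whose parameters form an exact covering system of the integers. In particular, the Laplace law is the only Gaussian scale mixture for which the mixing law and the mixture are both in the class. We also prove a unique factorization theorem. Among laws whose log-density contains a positive power of $x$ and no negative power, the law of a product determines, up to scale, every factor which is not generalized gamma.

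## 1. Introduction

Many prior models describe a positive quantity as a product of independent variables,

$$X_0=X_1X_2\cdots X_n,\qquad n\ge 2. \tag{1}$$

Here are three examples.

- **Uncalibrated measurements.** In $\boldsymbol y=k\boldsymbol A\boldsymbol x+\boldsymbol b$ with an unknown gain $k$, the data depend on the object only through $k\boldsymbol x$.
- **Coherent imaging.** An intensity is the product of a reflectivity and a speckle variable.
- **Hierarchical sparse priors.** A coefficient is a Gaussian variable multiplied by one or more random scales, and (1) describes its modulus.

Mohammad-Djafari and Idier [1] determined the maximum entropy families on $(0,\infty)$ which are preserved by a change of units (see also [2, 3]). Apart from oscillating solutions, which they discard, the densities are

$$p(x)\propto\exp\Big[-\sum_{l=1}^{N}\theta_l\,x^{\alpha_l}(\ln x)^{k_l}\Big],\qquad \theta_l,\alpha_l\in\mathbb R,\quad k_l\in\mathbb N=\{0,1,\dots\}. \tag{2}$$

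We write $\mathcal S$ for the class of all probability laws on $(0,\infty)$ of this form. It contains the generalized Gaussian, truncated Gaussian, gamma, lognormal and generalized inverse Gaussian laws, and the entropic law $\exp[-\theta_1x\ln x-\theta_2x]$. Symmetric laws on $\mathbb R$ are treated through their modulus.

In [1] the scale factor is a known number. A Bayesian who does not know it will give it a prior and integrate it out. This may destroy the form (2), and with it the explicit regularization criterion. Our problem is therefore the following.

> Find all independent $X_1,\dots,X_n$ with laws in $\mathcal S$ whose product has a law in $\mathcal S$. The exponents and the number of terms in (2) may differ from one variable to another.

Some solutions are classical. The Laplace law is a Gaussian mixture with an exponential variance [4], which is a form of Legendre's duplication formula [5]. Gauss's multiplication formula gives further identities, and its extension to covering systems is known [6]. Ke and Fan [7] use gamma hierarchies for the priors $\exp[-|x|^{2^{-k}}]$. With unrestricted mixing laws, the scale mixture relations between generalized Gaussian laws were settled in [8, 9, 10]. Janson [11] studies the laws whose moments are ratios of gamma functions, and Cramér's theorem shows that the nonconstant factors of a lognormal variable are lognormal.

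These results start from explicit Mellin transforms, which a general law (2) does not have. Leading tail asymptotics do not decide the question either, since tails of generalized gamma type are preserved by products [12]. Our contribution, which we believe to be new, is the converse: the classical identities are the only ones in the whole of $\mathcal S$.

In Section 2 we set up the problem and work out the classical cases. In Section 3 we give the classification, the uniqueness theorem and some special cases. Section 4 applies them to the design of hierarchical priors. The complex analysis is in the appendix.

## 2. General Mellin approach

To a variable $X$ with law in $\mathcal S$ we attach two functions.

- The density of $\ln X$ is $f=e^{P}$, where $P(u)$ is a finite real combination of terms $u^ke^{\alpha u}$.
- The Mellin transform is $M(z)=\mathrm E\{X^z\}=\int f(u)e^{zu}\,du$.

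Equation (1) then reads $M_0=M_1\cdots M_n$.

If every $P_\nu$, $1\le\nu\le n$, is quadratic, the factors are lognormal and so is the product. This is the first classical case.

For the second, let $G_\lambda$ have density $x^{\lambda-1}e^{-x}/\Gamma(\lambda)$. A *generalized gamma* variable is $cG_\lambda^{\,a}$ with $c,\lambda>0$ and $a\ne0$. Its Mellin transform is $c^z\Gamma(\lambda+az)/\Gamma(\lambda)$.

An *exact covering system* is a partition of $\mathbb N$ into progressions $r_\nu+m_\nu\mathbb N$, $1\le \nu\le n$. Equivalently, $0\le r_\nu<m_\nu$ and the classes $r_\nu \bmod m_\nu$ partition $\mathbb Z$. For such a system, the functions $1/\Gamma(w)$ and $\prod_\nu1/\Gamma((w+r_\nu)/m_\nu)$ have order one and the same zeros. By Hadamard's theorem their ratio is $Ce^{cw}$, and Stirling's formula gives $c$. With independent factors, we obtain

$$G_\lambda\overset{d}{=}\prod_{\nu=1}^n\big(m_\nu\,G_{(\lambda+r_\nu)/m_\nu}\big)^{1/m_\nu}. \tag{3}$$

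To study the converse we first sort the tails. Since $f$ is integrable, the dominant term of $P$ at $+\infty$ is $-cu^de^{\alpha u}$ with $c>0$ and $\alpha\ge0$.

- If $\alpha>0$, we call the right tail *fast*, with *index* $a=1/\alpha$.
- If $\alpha=0$, we say that it has *degree* $d$. Here $d\ge1$.

The left tail of $X$ is by definition the right tail of $1/X$.

The right tail has degree 1 exactly when $M(s)=\infty$ for large real $s$. For a fast tail, Lemma 2 of the appendix gives

$$\ln M(s)\sim a\,s\ln s\qquad(s\to+\infty). \tag{4}$$

For degree $d\ge2$ we have $P=R+o(1)$ at $+\infty$, where $R$ is a polynomial. The large root $u(s)$ of $R'(u)=-s$ is a convergent Laurent series in $s^{1/(d-1)}$. Laplace's formula $M(s)\sim(2\pi/|R''(u(s))|)^{1/2}e^{R(u(s))+su(s)}$ then gives

$$\ln M(s)=W\big(s^{1/(d-1)}\big)-\frac{d-2}{2(d-1)}\ln s+O(1), \tag{5}$$

where $W$ is a polynomial of degree $d$ with positive leading coefficient.

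**Lemma 1.** *If (1) holds with all $n+1$ laws in $\mathcal S$, then one of the following occurs:*

- (F) *all the right tails are fast;*
- (D2) *all the right tails have degree 2;*
- (D1) *the right tail of $X_0$ has degree 1.*

**Proof.** Suppose that (D1) fails. Then every $M_\nu(s)$ is finite for $s>0$, so no right tail has degree 1. If all the factors are fast, then $\ln M_0(s)=O(s\ln s)$, and (F) holds.

Otherwise let $d$ be the smallest degree among the factors. Then $\ln M_0(s)$ has the order of $s^{d/(d-1)}$, so $X_0$ has degree $d$. By (5), the sum of $\ln M_\nu(s)$ over the fast factors is a finite combination of powers of $s$, plus $O(\ln s)$. By (4), there are therefore no fast factors. Comparing the coefficients of $\ln s$ gives

$$\sum_{\nu=1}^n\frac{d_\nu-2}{d_\nu-1}=\frac{d-2}{d-1}.$$

One term on the left equals the right side, so the others vanish. Since $n\ge2$, some $d_\nu$ equals 2. Hence $d=2$ and all the terms vanish. ∎

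## 3. Scale invariant products

Call a law with a fast right tail of index $a$ *periodic* if $P'$ has the imaginary period $2\pi ia$. Write $P'=\sum q_\alpha(u)e^{\alpha u}$ with nonzero polynomials $q_\alpha$. Periodicity means that each $q_\alpha$ is constant and each $a\alpha$ is an integer, that is,

$$P(u)=c+\frac{\lambda u}{a}-\beta e^{u/a}-\sum_{k=1}^{K}\beta_ke^{-ku/a}, \tag{6}$$

with $\beta>0$, and $\beta_K>0$ if $K\ge1$. For $K=0$ this is a generalized gamma law.

Let $\mathcal S_+$ be the class of laws (2) which contain a positive power of $x$ and no negative power. The truncated Gaussian and entropic laws belong to $\mathcal S_+$. The periodic members of $\mathcal S_+$ are exactly its generalized gamma members.

The main step is the following proposition, which is proved in the appendix.

**Proposition.** *Suppose that $\prod_{\nu\in J}M_\nu=\prod_{\nu\in J'}M_\nu$ for two finite nonempty families of laws in $\mathcal S$ with fast right tails. Then:*

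1. *$\sum_{J}a_\nu=\sum_{J'}a_\nu$.*
2. *For every nonperiodic law on one side, there is a law with the same index on the other side.*
3. *If all the laws are in $\mathcal S_+$, every nonperiodic law on one side has a rescaled copy on the other side.*

**Theorem 1.** *Let $n\ge2$, and let $X_1,\dots,X_n$ be independent with laws in $\mathcal S$. Their product has a law in $\mathcal S$ if and only if one of the following holds.*

- *All the $X_\nu$ are lognormal.*
- *There are $a\neq0$, $\lambda>0$, $c_\nu>0$ and an exact covering system $(r_\nu,m_\nu)$ such that*

$$X_\nu\overset d=c_\nu\big(m_\nu\,G_{(\lambda+r_\nu)/m_\nu}\big)^{a/m_\nu},\qquad \nu=1,\dots,n. \tag{7}$$

*In the second case the product has the law of $c_1\cdots c_n\,G_\lambda^{\,a}$.*

**Proof.** Sufficiency was shown in Section 2. For necessity, apply Lemma 1 on the right and on the left.

If (F) holds on neither side, then $P_0$ is a polynomial. Its degree is even, so (D1) is impossible. Thus (D2) holds on both sides, and every $P_\nu$ is quadratic.

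Otherwise, after inverting all the variables if necessary, (F) holds on the right. By part 1 of the Proposition, $a_0=a_1+\dots+a_n$, so $a_0$ differs from every other index. By part 2, all $n+1$ laws have the form (6). Their left tails are fast or of degree 1, so two cases remain.

*Case (F) on the left.* The same argument shows that every $1/X_\nu$ is periodic. Its index is $a/K$, so $1/a$ is an integer multiple of $K/a$, and $K=1$. As $s\to+\infty$ we then have, for each law,

$$M(s)\sim C\beta^{-as}\,\Gamma(as+\lambda),\qquad M(-s)\sim C'\beta_1^{-as}\,\Gamma(as-\lambda).$$

By Stirling's formula, for some constant $B$,

$$\ln[M(s)M(-s)]=2as\ln s+Bs-\ln s+O(1).$$

The coefficient of $\ln s$ is $-1$ for every law. Thus $M_0=M_1\cdots M_n$ forces $n=1$, a contradiction.

*Case (D1) on the left.* Now $X_0\overset d=c_0G_\lambda^{\,a}$ with $a>0$. Let $F$ be the product of the transforms of the factors with $K\ge1$. These factors have two fast tails. By (4) and the bound $|F(z)|\le F(\operatorname{Re}z)$, the function $F$ is entire of order at most one.

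The other factors are generalized gamma, so $F$ is an exponential times a quotient of gamma functions. Hence it has no nonreal zero. It is also positive on $\mathbb R$, so Hadamard's theorem gives $F=e^{cz}$. This is the transform of a constant, so there is no factor with $K\ge1$.

Thus each $X_\nu$ is a multiple of $G_{\lambda_\nu}^{\,a_\nu}$. In the variable $w=-(\lambda+az)$, the poles of $M_0$ are simple and fill $\mathbb N$. Those of $M_\nu$ fill $r_\nu+m_\nu\mathbb N$, where $m_\nu=a/a_\nu$ and $r_\nu=m_\nu\lambda_\nu-\lambda$. No $M_\nu$ has a zero, so these progressions partition $\mathbb N$. This is (7). ∎

When the product leaves $\mathcal S$, one may still ask whether its law identifies the factors.

**Theorem 2.** *Suppose that two finite products of independent variables with laws in $\mathcal S_+$ have the same law up to scale. Then the factors which are not generalized gamma have the same laws on both sides, with multiplicity, up to order and scale. The products of the remaining factors have the same law up to scale.*

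**Proof.** Absorb the scale in one factor. By part 3 of the Proposition, any factor which is not generalized gamma has a rescaled copy on the other side. Cancel their Mellin transforms, which are positive on $(0,\infty)$, and repeat. If one side becomes empty, the other product is constant and so is empty too. ∎

Suppose for instance that an object and a gain have unknown laws in $\mathcal S_+$, not both generalized gamma. Then the law of their product determines both laws, up to exchange and scale. The functions $x^\alpha\ln^kx$ which occur in them need not be known in advance.

We now list the first cases of (7). The moduli always satisfy $\sum1/m_\nu=1$, and no two of them are coprime.

**Two factors.** The only system consists of the even and the odd integers. Up to scales and a common power, the only identity besides the lognormal one is

$$2\sqrt{G_{\lambda/2}\,G_{(\lambda+1)/2}}\overset d=G_\lambda .$$

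The modulus of a centered Gaussian variable is a multiple of $\sqrt{G_{1/2}}$, which occurs only for $\lambda=1$. So *the Laplace law is the only Gaussian scale mixture whose modulus and mixing law are both in $\mathcal S$*.

**Three factors.** There are three systems:

$$\{0,1,2\bmod 3\},\qquad\{0\bmod2;\ 1,3\bmod4\},\qquad\{1\bmod2;\ 0,2\bmod4\}.$$

**Many factors.** Some solutions cannot be reached by repeatedly splitting a factor with Gauss's formula, since that procedure gives moduli with a common divisor greater than 1. An example with 23 factors consists of $0\bmod6$, $1\bmod10$, $2\bmod15$ and the twenty remaining classes modulo 30.

**Other laws.** An entropic law, or a generalized inverse Gaussian law with both terms $x$ and $1/x$, occurs in no identity (1) within $\mathcal S$, either as a factor or as the product.

## 4. Proposed method

Let $Z$ have density proportional to $\exp[-|x|^\gamma]$ with $\gamma>0$, so that $\gamma=2$ gives a conditionally Gaussian model. We want a prior $K_1\cdots K_\ell Z$ whose modulus and whose $\ell\ge1$ independent scales all have laws in $\mathcal S$. Theorem 1 reduces the design to three steps.

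- **Choose the target.** The variable $|Z|\overset d=G_{1/\gamma}^{1/\gamma}$ must be one of the factors (7), attached to a class $r\bmod m$. Hence $a=m/\gamma$ and $\lambda=m/\gamma-r$. The attainable priors are exactly

$$p(x)\propto|x|^{-\gamma r/m}\exp\big[-\beta|x|^{\gamma/m}\big],\qquad \beta>0, \tag{8}$$

  with integers $m\ge2$ and $0\le r<\min(m,m/\gamma)$.

- **Choose a covering.** Write $m=p_1\cdots p_s$ as a product of primes. Split $\mathbb N$ into $p_1$ classes, split the class containing $r$ into $p_2$ classes, and continue.

- **Read off the scales.** Each class other than $r\bmod m$ gives one scale through (7).

This construction uses

$$\ell=\sum_{k=1}^s(p_k-1) \tag{9}$$

scales, and *no hierarchy with scales in $\mathcal S$ uses fewer*. Indeed, every such hierarchy gives an exact covering system with $\ell+1$ classes, one of modulus $m$. Znám [13] proved that such a system has at least $1+\sum(p_k-1)$ classes.

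For $\gamma=2$, the prior $\exp[-|x|^\alpha]$ with $0<\alpha<2$ is thus attainable exactly when $2/\alpha$ is an integer. For example, $\exp[-|x|^{2/3}]$ is a Gaussian mixture with variance proportional to $G_{5/6}G_{7/6}$. The prior $\exp[-|x|^{2^{-k}}]$ considered in [7] needs exactly $k+1$ scales.

## 5. Conclusions

The form (2) survives every known change of scale. When the scale is itself drawn from $\mathcal S$, it survives only through the lognormal identity and the gamma identities (3). This gives all the hierarchical representations within the class, together with their minimal depth. In $\mathcal S_+$, generalized gamma factors are also the only obstruction to unique factorization.

We have not treated the oscillating solutions discarded in [1], nor laws restricted to a bounded interval. We do not know whether Theorem 2 extends to laws with negative powers.

## Appendix: Proof of the Proposition

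We rotate the Mellin integral into the complex plane and show that a multiplicative relation must also hold for the rotated integrals. The tools are classical: the saddle point method, a half-plane uniqueness principle of the kind behind Carlson's theorem, and the factorization of binomials, as in Ritt's theory of exponential sums [14].

### A.1 Rotated integrals

Let $P$ have dominant term $-cu^de^{u/a}$ at $+\infty$. For large $t$, choose a real $u_t\to+\infty$ with $P(u_t)/t\to-a$. Then

$$u_t=a\ln t-ad\ln\ln t+O(1),$$

and $u_t$ may be changed by $o(1)$.

In any horizontal strip, $P(u)\sim-c(\operatorname{Re}u)^de^{u/a}$ as $\operatorname{Re}u\to+\infty$. For bounded $\operatorname{Im}v$ and fixed $C,\delta>0$, it follows that

$$P(u_t+v)/t+ae^{v/a}\to0\quad\text{uniformly on }-u_t\le\operatorname{Re}v\le C, \tag{A.1}$$

and that, for large $t$,

$$\operatorname{Re}P(u_t+v)/t\le-\tfrac12a\delta\,e^{\operatorname{Re}v/a}\quad\text{if }\operatorname{Re}v\ge0,\ \cos(\operatorname{Im}v/a)\ge\delta. \tag{A.2}$$

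For $j\in\mathbb Z$, the function $f$ decays doubly exponentially in the *valley* $V_j$. This is the region where $\operatorname{Re}u\to+\infty$ and $\operatorname{Im}u/a-2\pi j$ stays in a compact subset of $(-\pi/2,\pi/2)$. Define the entire functions

$$I_j(z)=\int_0^{V_j}f(u)e^{zu}\,du,\qquad H_j(z)=I_j(z)-I_{j+1}(z)=\int_{V_{j+1}}^{V_j}f(u)e^{zu}\,du.$$

Write $F^{[t]}(z)=F(tz)e^{-tzu_t}$ and $L(z)=z\ln z-z$. We use two domains, each with its own branch of $L$:

$$\Pi=\{|\arg z|<\pi/2\},\qquad\Omega=\{0<\arg z<2\pi\}.$$

**Lemma 2.** *The functions $t^{-1}\ln|H_j^{[t]}|$ are uniformly bounded above on compact subsets of $\mathbb C$. In particular, $H_j$ has order at most one. Moreover, $t^{-1}\ln|I_j^{[t]}|$ on $\Pi$ and $t^{-1}\ln|H_j^{[t]}|$ on $\Omega$ converge locally uniformly to*

$$a\operatorname{Re}L(z)-2\pi ja\operatorname{Im}z. \tag{A.3}$$

**Proof.** Put $u=u_t+v$. For the first assertion, integrate along the central lines of the two valleys and the vertical segment joining them at $\operatorname{Re}v=0$. Then apply (A.1) and (A.2).

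For the limits, fix $z_0$ and put $v=a(\ln z_0+2\pi ij+w)$. At $z=z_0$, the phase $P(u_t+v)/t+zv$ tends to

$$aL(z_0)+2\pi ijaz_0+az_0\chi(w),\qquad\chi(w)=1+w-e^w.$$

This function has a simple saddle at $w=0$. Each path below has the required ends, crosses the saddle, and satisfies $\operatorname{Re}(z_0\chi)<0$ away from it.

- For $I_j$ and $z_0\in\Pi$, take $w$ real. This path is joined to $u=0$ by a segment of $\operatorname{Re}u=0$, on which the real part of the phase tends to $-\infty$.
- For $H_j$ and $\operatorname{Re}z_0<0$, take $w=\ln(\theta/\sin\theta)+i\theta$ with $|\theta|<\pi$. There $\chi=1-\theta\cot\theta+\ln(\theta/\sin\theta)$, which is positive for $\theta\neq0$.
- For $H_j$ and $\arg z_0=\pi/2$, take the segment from $\frac{3\pi}2(-1+i)$ to $\frac\pi2(1-i)$, and attach to each end a horizontal half-line going to the right. With $w=x+iy$, the required inequality is $e^x\sin y<y$. It is clear for $y>0$. For $y<0$ it follows from $e^s\sin s>s$ on $(0,\pi/2]$. For $\arg z_0=3\pi/2$, take the conjugate path.

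Now let $z$ be close to $z_0$ and $t$ be large. By (A.1) and (A.2), the part of the path outside a small fixed disc about the saddle contributes an exponentially smaller amount. In the disc, the exact phase converges uniformly and has a single simple saddle. Its critical value tends to $aL(z)+2\pi ijaz$, uniformly in $z$.

By the saddle point formula, the integral is $t^{-1/2}\exp[t\cdot\text{critical value}]$ times a factor whose modulus is bounded away from $0$ and $\infty$. This gives (A.3).

At the remaining points of $\Omega$ we have $\operatorname{Re}z>0$ and $\operatorname{Im}z\ne0$. There one of the two terms of $I_j-I_{j+1}$ dominates, and (A.3) follows again. ∎

Since $|M-I_0|\le1$ on $\Pi$, the limit (A.3) with $j=0$ also holds for $M$. Taking $z=1$ proves (4).

### A.2 A field of asymptotic classes

**Lemma 3.** *Let $h$ be subharmonic or identically $-\infty$ on a domain containing a closed half-plane. Suppose that $h$ is bounded above on this half-plane. Suppose also that, for some $\varepsilon>0$, we have $h(z)\le-\varepsilon|z|$ far out along one direction of the boundary line. Then $h\equiv-\infty$.*

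**Proof.** In the half-plane, $h$ is at most the Poisson integral of its boundary values, which is $-\infty$. A subharmonic function which equals $-\infty$ on an open set does so on the whole domain. ∎

Let $F=(F_t)$ be holomorphic functions on a domain, where $t$ runs through an unbounded set of positive reals. Call $F$ *moderate* if the functions $t^{-1}\ln|F_t|$ are uniformly bounded above on compact sets. Its *rate* is

$$\tau[F](z)=\limsup_{t\to\infty,\ z'\to z}t^{-1}\ln|F_t(z')|.$$

The rate is a decreasing limit of regularized suprema of subharmonic functions. So it is subharmonic or identically $-\infty$. In the second case we call $F$ *negligible*, and $t^{-1}\ln|F_t|\to-\infty$ uniformly on compact sets.

A moderate family on $\Pi$ has *weight* $\omega$ if $\tau[F]\le-2\pi\omega\operatorname{Im}z$ throughout $\Pi$. Weights add under multiplication. By Lemma 2, the family

$$\mu_j=I_j^{[t]}\,e^{-taL}$$

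has weight $ja$, and it is not negligible along any sequence of $t$.

**Lemma 4.** *If a finite sum of families of distinct weights is negligible, then each of them is negligible.*

**Proof.** Let $F_1$ have the smallest weight $\omega_1$, and let $\omega_2$ be the next weight. Put $h=\tau[F_1]+2\pi\omega_1\operatorname{Im}z$, so that $h\le0$ on $\Pi$. Expressing $F_1$ through the other terms gives $h\le-2\pi(\omega_2-\omega_1)\operatorname{Im}z$ for $\operatorname{Im}z>0$. Lemma 3 on $\operatorname{Re}z\ge1$ shows that $F_1$ is negligible. Remove it and repeat. ∎

We use the following compactness theorem [15, Theorem 4.1.9]. A sequence of subharmonic functions on a domain which is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$.

Take finitely many laws with fast right tails, indexed by $\nu$, and fix their centers $u_{\nu,t}$. The ring generated over $\mathbb Z$ by the families $\mu_{\nu,j}$ is countable. A diagonal argument therefore gives a sequence $t\to\infty$ along which each element $F$ of this ring is of one of two kinds: either $F$ is negligible, or $t^{-1}\ln|F_t|$ converges in $L^1_{\rm loc}(\Pi)$.

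Elements of the second kind are closed under multiplication and include the nonzero integers. Hence the negligible elements form a prime ideal, and the quotient ring has a field of fractions $\mathbb K$ of characteristic zero. In $\mathbb K$ we have $\mu_{\nu,j}\ne0$, and we set

$$\rho_{\nu,j}=\mu_{\nu,j+1}/\mu_{\nu,j}.$$

### A.3 Rotating a relation

Let $\mathbf m$ and $\mathbf n$ be nonempty finite lists of pairs $(\nu,j)$, with repetitions allowed. Call them *matched* if they give the same values to the three sums

$$A=\sum a_\nu,\qquad\omega=\sum ja_\nu,\qquad U_t=\sum u_{\nu,t}.$$

Below, $T$ is a formal variable which may be raised to real powers.

**Lemma 5.** *For matched lists, the following are equivalent:*

- (a) $\prod_{\mathbf m}\mu_{\nu,j}=\prod_{\mathbf n}\mu_{\nu,j}$ *in* $\mathbb K$;
- (b) $\prod_{\mathbf m}(-\mu_{\nu,j+1})=\prod_{\mathbf n}(-\mu_{\nu,j+1})$ *in* $\mathbb K$;
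- (c) $\prod_{\mathbf m}H_{\nu,j}=\prod_{\mathbf n}H_{\nu,j}$ *as entire functions*;
- (d) $\prod_{\mathbf m}(\mu_{\nu,j}-\mu_{\nu,j+1}T^{a_\nu})=\prod_{\mathbf n}(\mu_{\nu,j}-\mu_{\nu,j+1}T^{a_\nu})$, *with coefficients in* $\mathbb K$.

**Proof.** Expand the difference of the two sides of (d) as $\sum_\theta D_\theta T^\theta$, where $0\le\theta\le A$. The family $D_\theta$ has weight $\omega+\theta$. Statements (a) and (b) say respectively that $D_0$ and $D_A$ are negligible, so (d) implies both.

Let $\Delta$ be the difference of the two sides of (c), and put $\Delta_t(z)=\Delta(tz)e^{-tzU_t}$. On $\Pi$ we have

$$\Delta_t\,e^{-tAL}=\sum_\theta D_\theta. \tag{A.4}$$

By Lemma 4, (c) implies (d).

It remains to deduce (c) from (a) and from (b). By Lemma 2, the family $(\Delta_t)$ is moderate on $\mathbb C$, and

$$h=\tau[\Delta_t]-A\operatorname{Re}L+2\pi\omega\operatorname{Im}z\le0\quad\text{on }\Omega .$$

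Let $a_*$ be the smallest of the indices.

Assume (a). In the first quadrant the two branches of $L$ agree, and only the terms with $\theta\ge a_*$ matter in (A.4). Hence $h\le-2\pi a_*\operatorname{Im}z$ there. Lemma 3, on the half-plane $\operatorname{Im}z\ge1+\operatorname{Re}z$, gives $h\equiv-\infty$.

Assume (b). In the fourth quadrant the branch of $L$ on $\Omega$ exceeds the branch on $\Pi$ by $2\pi iz$, so

$$h=\tau\Big[\sum D_\theta\Big]+2\pi(\omega+A)\operatorname{Im}z.$$

Only the terms with $\theta\le A-a_*$ matter. Hence $h\le-2\pi a_*|\operatorname{Im}z|$ there, and the conjugate half-plane gives $h\equiv-\infty$.

In both cases $(\Delta_t)$ is negligible on $\Omega$, hence on $\mathbb C$. In particular it tends to zero uniformly on the unit circle. If $\Delta$ had a first nonzero Taylor term $\delta z^k$, then that of $\Delta_t$ would be $\delta t^kz^k$, contradicting Cauchy's inequality. So $\Delta=0$. ∎

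### A.4 Two criteria for periodicity

**Lemma 6.** *If $H_1/H_0$ has no zeros and no poles, then the law is periodic. This holds in particular if $\rho_1=\rho_0$ in $\mathbb K$.*

**Proof.** Hadamard's theorem gives $H_1/H_0=Ce^{cz}$, and (A.3) gives $c=2\pi ia$. Put

$$\phi(u)=f(u+2\pi ia)-Cf(u),\qquad \Sigma=\{\operatorname{Re}u>0,\ 0<\operatorname{Im}u<2\pi a\}.$$

Translating the path of $H_1$, we find that $\int_{\partial\Sigma}\phi(u)e^{zu}\,du=0$ for all $z$.

Consider the Cauchy integral $\frac1{2\pi i}\int_{\partial\Sigma}\phi(u)\,du/(u-w)$. It vanishes for $\operatorname{Re}w<0$, because then $1/(u-w)=\int_0^\infty e^{-s(u-w)}ds$. So it vanishes on the whole exterior of $\Sigma$, and by the jump formula it equals $\phi(w)$ inside.

It follows that $\phi$ is bounded at the points of $\Sigma$ at distance at least $a$ from $\partial\Sigma$. The other points lie in a compact set or in $V_0$ or $V_1$, where $\ln|\phi|\le C'-\varepsilon e^{\operatorname{Re}u/a}$. Thus $\phi$ is bounded on $\Sigma$.

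The variable $y=e^{u/2a}$ maps $\Sigma$ onto $\{\operatorname{Im}y>0,\ |y|>1\}$. Far out along the line $\operatorname{Im}y=2$ we have $\ln|\phi|\le C'-\varepsilon|y|^2$. Lemma 3 gives $\phi=0$, so $P'$ has period $2\pi ia$.

Now suppose that $\rho_1=\rho_0$. This is the case $j=0$ of the relation $\mu_j\mu_{j+2}=\mu_{j+1}^2$, whose lists are matched. The equivalence of (a) and (b) in Lemma 5 extends it to all $j\in\mathbb Z$, and (c) gives $H_jH_{j+2}=H_{j+1}^2$. Hence $H_0\,(H_1/H_0)^j=H_j$ is entire for every $j\in\mathbb Z$. This excludes both zeros and poles of $H_1/H_0$. ∎

From now on, a tilde marks the objects attached to a second law.

**Lemma 7.** *Suppose that $qa=\tilde q\tilde a$ and $\rho_0^{\,q}=\tilde\rho_0^{\,\tilde q}$ for positive integers $q,\tilde q$. If $a\ne\tilde a$, then both laws are periodic.*

**Proof.** The relation $\mu_1^{q}\tilde\mu_0^{\tilde q}=\mu_0^{q}\tilde\mu_1^{\tilde q}$ has matched lists. Dividing (d) by (a) in Lemma 5 gives

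$$(1-\rho_1T^a)^q(1-\tilde\rho_0T^{\tilde a})^{\tilde q}=(1-\rho_0T^a)^q(1-\tilde\rho_1T^{\tilde a})^{\tilde q}.$$

Say $a<\tilde a$. The coefficient of $T^a$ gives $\rho_1=\rho_0$. After cancelling the common factor, the coefficient of $T^{\tilde a}$ gives $\tilde\rho_1=\tilde\rho_0$. Lemma 6 applies to both laws. ∎

### A.5 Proof of parts 1 and 2

Regard $J$ and $J'$ as disjoint index sets. By Lemma 2,

$$t^{-1}\ln M_\nu(t)=u_{\nu,t}-a_\nu+o(1).$$

Sum over each side and divide by $\ln t$. This proves part 1.

It follows in turn that $\sum_Ju_{\nu,t}=\sum_{J'}u_{\nu,t}+o(1)$. Change one center by $o(1)$ to make this an equality, and construct $\mathbb K$ with these centers. The lists $\{(\nu,0)\}_{\nu\in J}$ and $\{(\nu,0)\}_{\nu\in J'}$ are now matched.

Since $|M_\nu-I_{\nu,0}|\le1$ on $\Pi$ and $u_{\nu,t}\to\infty$, the family $M_\nu^{[t]}e^{-ta_\nu L}-\mu_{\nu,0}$ is negligible. The hypothesis therefore gives (a) of Lemma 5. Dividing (d) by (a), we obtain

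$$\prod_{\nu\in J}(1-\rho_{\nu,0}T^{a_\nu})=\prod_{\nu\in J'}(1-\rho_{\nu,0}T^{a_\nu}). \tag{A.5}$$

The indices generate a free abelian group $\Lambda\subset\mathbb R$ of finite rank. Take a nonperiodic law on the left side, with data $a$ and $\rho_0$. Write $a=\tilde qb$, where $\tilde q$ is a positive integer and $b$ belongs to a basis of $\Lambda$. Choose $\xi$ in the algebraic closure of $\mathbb K$ with $\xi^{\tilde q}=\rho_0$.

In this basis, (A.5) is an identity between Laurent polynomials, and $T^b$ is one of the variables. The substitution $T^b=1/\xi$ annihilates the left side. It must therefore annihilate a factor $1-\tilde\rho_0T^{\tilde a}$ on the right. This forces $\tilde a=qb$ and $\tilde\rho_0=\xi^q$ for some positive integer $q$.

Thus $qa=\tilde q\tilde a$ and $\rho_0^q=\tilde\rho_0^{\tilde q}$. Since our law is not periodic, Lemma 7 gives $a=\tilde a$. This proves part 2.

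We also have $q=\tilde q$, so $\rho_0=\tilde\rho_0$, that is, $\mu_1\tilde\mu_0=\mu_0\tilde\mu_1$. By Lemma 5,

$$H_1\tilde H_0=H_0\tilde H_1. \tag{A.6}$$

### A.6 Proof of part 3

Suppose that the two laws in (A.6) belong to $\mathcal S_+$. We show that they differ by a change of scale. From here on, $t$ runs through all large real numbers, and $U_t=u_t+\tilde u_t$.

*Step 1: the function $\Delta=M\tilde H_0-\tilde MH_0$ vanishes.*

Expand (A.6) as in (A.4) and apply Lemma 4, which needs no subsequence. The term of lowest weight, $\mu_1\tilde\mu_0-\mu_0\tilde\mu_1$, is negligible. Since $M-I_0$ and $\tilde M-\tilde I_0$ are bounded on $\Pi$, the family $\Delta_t(z)=\Delta(tz)e^{-tzU_t}$ is negligible on $\Pi$.

We extend this to a wider sector. Write $P$ as a polynomial $R$ plus terms with positive exponents. Integrability implies that $R\to-\infty$ at $-\infty$. Put $\psi=\pi/(4\deg R)$. In the integral defining $M$, rotate the half-line $(-\infty,u_t]$ to the ray $u=u_t-re^{\pm i\psi}$, $r\ge0$.

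On this ray $\operatorname{Re}R(u)\le Cu_t^{\deg R}$. Each other term of $P$ satisfies

$$|u^ke^{\alpha u}|\le u_t^ke^{\alpha u_t}(1+r)^ke^{-\alpha r\cos\psi}=O(t).$$

So $\operatorname{Re}P\le Ct$ on the ray. The rotated integrals continue $M$ to the sector $|\arg z|<\pi/2+\psi$. Together with (A.2), they show that $M^{[t]}$ is moderate there. The same holds for $\tilde M$.

The family $(\Delta_t)$ is therefore moderate, and hence negligible, on a sector containing the closed right half of the unit circle. Now $U_t\le2a\ln t+O(1)$, and $\operatorname{Re}L(z)=\operatorname{Re}z\,\ln|z|+O(|z|)$. Taking $t=|z|$, we obtain

$$\ln|\Delta(z)|-2a\operatorname{Re}L(z)\le-|z|$$

for all large $z$ with $\operatorname{Re}z\ge1$. Lemma 3 gives $\Delta=0$.

*Step 2: $\tilde P-P$ is affine after a change of scale.*

By Step 1, the meromorphic function $Q=\tilde H_0/H_0$ equals $\tilde M/M$ on $\Pi$. Apply Lemma 2 to $M$ and $\tilde M$ for $|\arg z|\le\pi/4$, and to $H_0$ and $\tilde H_0$ in the other directions. It shows that $Q$ has only finitely many zeros and poles.

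By Hadamard's theorem, $Q=e^{cz}B/\tilde B$ with nonzero polynomials $B$ and $\tilde B$. The number $c$ is real, because $Q>0$ on $(0,\infty)$. Rescaling the second variable multiplies $\tilde M$ and all the $\tilde H_j$ by the same exponential. So we may assume that $c=0$, and (A.6) still holds.

Inverting the transforms in $\tilde B\tilde M=BM$ gives

$$\tilde B(-d/du)\,\tilde f=B(-d/du)\,f.$$

The two sides have the form $\tilde E\tilde f$ and $Ef$, where $E$ and $\tilde E$ are nonzero exponential polynomials. Thus $e^{\tilde P-P}=E/\tilde E$ is an entire function without zeros and of order at most one. It follows that $\tilde f(u)=Ce^{\kappa u}f(u)$ with $\kappa$ real.

*Step 3: $\kappa=0$.*

We now have $\tilde H_j(z)=CH_j(z+\kappa)$. By (A.6), the function $H_1/H_0$ is invariant under $z\mapsto z+\kappa$. By Lemma 2, it has no zeros or poles when $\operatorname{Re}z$ is sufficiently negative. If $\kappa\ne0$, it then has none at all, and Lemma 6 makes the first law periodic, contrary to our assumption. Hence $\kappa=0$ and $\tilde f=f$. ∎
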